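# Optimal Localization of *c*-Separators for Structural Learning of Chain Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A separation tree breaks the structural learning of a chain graph into problems on small sets of variables, the nodes of the tree. Ma, Xie and Geng (2008) showed that some missing edges cannot be detected inside any node, and that for these edges it suffices to search the subsets of a union of nodes. We replace that search by an optimal one. We first determine exactly what the tests inside the nodes reveal. From their outcomes we construct, for each undecided pair of vertices, an explicit list of candidate *c*-separators. If the pair is non-adjacent, exactly one candidate separates it. For every tree and every possible outcome of the local tests, the length of the list equals the least worst-case number of further tests with which any adaptive procedure can decide the pair. The list can be exponentially shorter than the earlier search, and each candidate can be checked from the marginal distributions of the nodes alone.

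**Keywords:** chain graph; conditional independence; decomposition; query complexity; separation tree

## 1. Introduction

Chain graphs describe conditional independence in systems that contain both directed and symmetric relations. Throughout, we use the Lauritzen–Wermuth–Frydenberg interpretation (Frydenberg, 1990; Lauritzen, 1996). Constraint-based learning of these graphs began with Studený (1997). Its main cost is the search for a set that separates a given pair of vertices.

For directed acyclic graphs (DAGs), Xie et al. (2006) proved that this search can be confined to single nodes of a separation tree. Ma et al. (2008, Theorem 3) extended the result to chain graphs, with one exceptional case. When $u$ and $v$ both lie in a separator of the tree, the search runs over the subsets of the union of all nodes containing $u$, or of all nodes containing $v$. Because of this case, their algorithm has a cost exponential in the vertex degree even when all nodes are small.

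Later work gave PC-like and Markov blanket algorithms for chain graphs (Javidian et al., 2020a,b), which also search the subsets of a neighborhood. Decomposition has been carried over to other chain graph interpretations (Javidian and Valtorta, 2018; Javidian et al., 2020c), and Meek and Sadeghi (2026) treat identification in a much wider class of mixed graphs. For DAGs, Zhang et al. (2024) showed that verifying a given equivalence class takes $\exp(\Theta(s))$ tests up to polynomial factors, where $s$ is the size of its largest undirected clique. Franquesa Monés et al. (2026) study the corresponding learning problem. To our knowledge, no published result determines which of the tests in the exceptional case are needed.

We answer this question exactly. The contribution has three parts:

(a) The tests inside the nodes identify precisely the Markov equivalence class of one supergraph of the true graph, which we call its hull (Theorem 4).

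(b) The exceptional case can be restricted to an explicit list of sets computed from the hull (Theorem 6).

(c) For every tree, every local outcome and every undecided pair, no procedure needs fewer tests in the worst case than the list has members. This holds even if the procedure is adaptive and may test arbitrary sets of variables (Theorem 7).

Several ingredients come from earlier work. The lower bound deletes one edge from a Markov equivalent graph, as Zhang et al. (2024) do for DAGs. The equivalent graphs arise by splitting a chain component (Studený et al., 2009; Peña et al., 2014). Our convex sets are the collapsible sets of Asmussen and Edwards (1983), which appear in graph theory as minimal path convexity (Duchet, 1988).

Section 2 fixes the terminology. Section 3 states the results and the algorithm, and Section 4 analyzes their cost. Section 5 discusses limitations. All proofs are in the appendices.

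## 2. Definitions and Preliminaries

### 2.1 Graphical Model Terminology

Let $G$ be a chain graph on a set $V$ of $p$ vertices. Its edges are lines $x-y$ and arrows $x\to y$, and it has no partially directed cycle. Its *components* are the connected components formed by the lines. For a component $\tau$, let $\mathrm{pa}(\tau)$ be the set of vertices with an arrow into $\tau$.

A set is *ancestral* if it contains $x$ whenever it contains $y$ and $x-y$ or $x\to y$. We write $\mathrm{An}(X)$ for the smallest ancestral set containing $X$. A component is *terminal* in an ancestral set $A$ if it lies in $A$ and sends no arrow into $A$.

The *interior* of a path consists of its vertices other than the ends. A path is *chordless* if only consecutive vertices on it are adjacent. A *complex* is a chordless path $x\to w_1-\cdots-w_k\leftarrow y$ with $k\ge1$. Its *parents* are $x,y$, and its *region* is its interior. We often use two elementary facts:

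- A chordless path whose two end edges are arrows into its interior contains a complex.
- Two non-adjacent vertices of $\mathrm{pa}(\tau)$ are the parents of a complex with region in $\tau$.

The *closure graph* $G^\tau$ is the undirected graph on $\tau\cup\mathrm{pa}(\tau)$ obtained from the skeleton by making $\mathrm{pa}(\tau)$ complete. The moral graph of an ancestral set $A$ is
$$M_G(A)=\bigcup_{\tau\subseteq A}G^\tau .$$
For disjoint $X,Y,Z$, the statement $\langle X,Y\mid Z\rangle$ holds in $G$, and $Z$ *c-separates* $X$ and $Y$, if $Z$ separates them in $M_G(\mathrm{An}(X\cup Y\cup Z))$.

Equivalently (Studený and Bouckaert, 1998), every route from $X$ to $Y$ has a head-to-head section that misses $Z$, or has some other section that meets $Z$. Here a route may repeat vertices, a section is a maximal stretch of lines, and a section is head-to-head if arrows enter it at both ends. In particular, $\langle X,Y\mid Z\rangle$ holds if and only if $\langle x,y\mid Z\rangle$ holds for all $x\in X$ and $y\in Y$. Two vertices have a *c*-separator if and only if they are non-adjacent (Studený, 1997).

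Two chain graphs are *equivalent* if they have the same *c*-separations. This happens exactly when they have the same skeleton and complexes. Each equivalence class has a unique *largest* member, whose arrows occur in every member (Frydenberg, 1990).

Every chain graph has a strictly positive faithful distribution, that is, one whose conditional independencies are exactly its *c*-separations (Studený and Bouckaert, 1998). We assume faithfulness, so a *test* returns the truth value of a statement $\langle X,Y\mid Z\rangle$.

### 2.2 Separation Trees

Let $T$ be a tree whose *nodes* are subsets of $V$. An edge $CC'$ of $T$ carries the *separator* $Q=C\cap C'$. Let $V_1$ and $V_2$ be the unions of the nodes on its two sides.

**Definition 1** (Ma et al., 2008). The tree $T$ is a *separation tree* for $G$ if its nodes cover $V$ and, for each of its edges, $V_1\setminus Q$ and $V_2\setminus Q$ are disjoint and *c*-separated by $Q$.

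We fix such a tree, with $h$ nodes of size at most $m$. Let $T_u$ be the set of nodes containing $u$, and put
$$T_{uv}=T_u\cap T_v,\qquad U_{uv}=\Big(\bigcup_{C\in T_{uv}}C\Big)\setminus\{u,v\}.$$

**Definition 2.** A statement $\langle X,Y\mid Z\rangle$ is *local* if $X\cup Y\cup Z$ lies in one node. The *local class* $[G]$ consists of the chain graphs on $V$ that have $T$ as a separation tree and agree with $G$ on every local statement.

**Example 1.** Let $G$ be $c\to v-w\leftarrow u$, and let $T$ have the nodes $\{c,u,v\}$ and $\{u,v,w\}$. The only *c*-separator of $u$ and $v$ is $\{c,w\}$. Hence no local test detects that they are non-adjacent.

## 3. Structural Learning of Chain Graphs

We first state the structural results and then turn them into an algorithm with two rounds of tests.

### 3.1 Theoretical Results

**Definition 3.** Let $\tau$ be a component of $G$. Distinct vertices $v\in\tau$ and $u\in\tau\cup\mathrm{pa}(\tau)$ are *linked through* $\tau$ if, for every node $C$, some $u$–$v$ path in $G^\tau$ has its interior disjoint from $C$. The *hull* $\widehat G$ is obtained by joining every linked pair, by $u-v$ if $u\in\tau$ and by $u\to v$ otherwise.

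Adjacent vertices are linked, so $\widehat G$ contains $G$.

**Theorem 4.** *Let $T$ be a separation tree for $G$.*

1. *The hull $\widehat G$ is a chain graph in $[G]$. It has the same components, sets $\mathrm{pa}(\tau)$ and ancestral sets as $G$.*
2. *Two vertices are adjacent in $\widehat G$ if and only if they share a node and no local statement separates them in $G$.*
3. *A chain graph $H$ with separation tree $T$ belongs to $[G]$ if and only if $\widehat H$ is equivalent to $\widehat G$.*

Let $\Lambda$ be the largest chain graph equivalent to $\widehat G$. By Theorem 4, it is determined by $T$ and the local tests. It belongs to $[G]$, and its *c*-separations are exactly those common to all members of $[G]$.

It remains to decide which edges of $\Lambda$ are present in $G$. Fix an edge $u-v$ or $u\to v$ of $\Lambda$, and use the following notation.

- $K$ is the component of $v$ in $\Lambda$, and $\mathrm{pa}(K)$ is taken in $\Lambda$.
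- $F=\Lambda^K$ is its closure graph, and $F'$ is $F$ without the edge $uv$.
- A set $B\subseteq V(F)$ is *convex* if it contains $\mathrm{pa}(K)\cup\{u,v\}$ and every chordless path of $F$ whose ends lie in $B$. Convex sets are closed under intersection, and $\mathrm{conv}(S)$ is the smallest one containing $S$.
- $R$ is an inclusion-minimal subset of $U_{uv}\cap V(F)$ that separates $u$ from $v$ in $F'$. It exists by Lemma 12, and we fix one choice that depends only on $\Lambda$ and $T$.

**Definition 5.** The *candidate list* $L(u,v)$ consists of the sets $S\subseteq R$ such that

- (L1) $\mathrm{conv}(S)\cap R=S$;
- (L2) for every node $C$, some $u$–$v$ path in $F'$ has its interior in $\mathrm{conv}(S)\setminus C$.

The next two theorems are the main result.

**Theorem 6.** *Let $T$ be a separation tree for $G$. Two vertices $u$ and $v$ have a c-separator in $G$ if and only if one of the following holds:*

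1. *no node contains both;*
2. *some node contains both, together with a c-separator for them;*
3. *they are adjacent in $\Lambda$, and a member of $L(u,v)$ c-separates them in $G$.*

*In case 3, exactly one member of $L(u,v)$ c-separates them.*

**Theorem 7.** *Let $u,v$ be adjacent in $\Lambda$. Consider procedures that know $T$ and all local statements, may adaptively test arbitrary statements $\langle X,Y\mid Z\rangle$, and must decide whether $u,v$ are adjacent in an unknown member of $[G]$.*

1. *The least worst-case number of tests of a correct deterministic procedure is exactly $|L(u,v)|$.*
2. *A randomized procedure with error probability at most $\delta$ on every member of $[G]$ makes at least $(1-2\delta)|L(u,v)|$ tests in expectation when the true graph is $\Lambda$.*

Theorem 6 implies Theorem 3 of Ma et al. (2008). Every candidate lies in $U_{uv}$, which is contained in both of their unions. If $u,v$ share only one node $C$, then $R\subseteq C$, so (L2) fails and the list is empty.

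If $G$ is a DAG, then $\widehat G=G$ and case 3 never occurs. This recovers the theorem of Xie et al. (2006). Theorem 7 also shows that an edge of $\Lambda$ is certified by the local tests if and only if its list is empty.

**Example 1 (Continued).** The paths $u,w,v$ and $u,c,v$ in the closure graph link $u$ and $v$. So $\widehat G$ is $G$ together with $u\to v$, and $\Lambda=\widehat G$. Here $K=\{v,w\}$, $\mathrm{pa}(K)=\{c,u\}$ and $R=\{c,w\}$. The sets satisfying (L1) are $\{c\}$ and $\{c,w\}$, and only the second satisfies (L2).

### 3.2 Skeleton and Complex Recovery

The complex recovery step of Ma et al. (2008) makes additional tests, which need not be local. The following result lets us dispense with them.

**Proposition 8.** *Given the skeleton of a chain graph and one arbitrary c-separator for each non-adjacent pair, the largest equivalent chain graph can be computed in polynomial time without any test.*

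**Algorithm 1: Recovery in Two Rounds**

*Input:* a separation tree $T$ for $G$, and access to tests.

*Output:* the largest chain graph equivalent to $G$.

1. For each pair sharing no node, record a separator of $T$ that lies between the two vertices and contains neither.
2. Test all local statements $\langle u,v\mid Z\rangle$, and record a *c*-separator for each pair that is separated.
3. Join the remaining pairs, and apply Proposition 8 to obtain $\Lambda$.
4. For each edge $uv$ of $\Lambda$, compute $L(u,v)$ and test its members. If one *c*-separates $u$ and $v$, record it.
5. Remove from the skeleton of $\Lambda$ the edges separated in step 4, and apply Proposition 8 again.

**Remarks on Algorithm 1**

1. All lists are fixed before any of their members is tested, so the second round can run in parallel.
2. Steps 1–3 already solve the problem in which only local tests are possible. By Theorem 4, their output contains all the information in those tests.

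### 3.3 Testing Candidates from Node Marginals

A candidate may contain many variables, but they need not be observed jointly. Suppose that the distribution is strictly positive and discrete, or regular Gaussian. Let $f_W$ be the marginal density on $W$. Fix reference values $x_u^0,x_v^0$. For $W\ni u,v$, define the log odds ratio function
$$\theta(W)=\log\frac{f_W(x_u,x_v,y)\,f_W(x_u^0,x_v^0,y)}{f_W(x_u^0,x_v,y)\,f_W(x_u,x_v^0,y)},\qquad y=x_{W\setminus\{u,v\}}.$$

**Proposition 9.** *Let $S\in L(u,v)$ and $B=\mathrm{conv}(S)$. Then $S$ c-separates $u$ and $v$ in $G$ if and only if*
$$\sum_{C\in T_{uv}}\theta(B\cap C)\;-\sum_{CC'\text{ an edge of }T_{uv}}\theta(B\cap C\cap C')\equiv0. \tag{1}$$

For a Gaussian distribution with covariance $\Sigma$, we have $\theta(W)=-(\Sigma_{WW}^{-1})_{uv}(x_u-x_u^0)(x_v-x_v^0)$. In that case Algorithm 1 never needs to invert a matrix larger than $m\times m$.

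## 4. Computational Complexity Analysis

### 4.1 Number of Tests and Running Time

Let $N$ be the sum of $|L(u,v)|$ over the edges of $\Lambda$.

**Proposition 10.** *Algorithm 1 is correct. It makes at most $h\binom m2 2^{m-2}$ local tests and $N$ further tests, and it runs in time $(2^m+N)\,\mathrm{poly}(p,h)$.*

*For $m\ge2$, every deterministic procedure that recovers the skeleton of each member of $[G]$ needs at least $N/((m-1)p)$ non-local tests in the worst case. It needs at least $N$ if its non-local tests all have the form $\langle x,y\mid Z\rangle$ with $x,y$ adjacent in $\Lambda$.*

The last restriction is met by the skeleton algorithm of Ma et al. (2008).

### 4.2 Comparison with Subset Search

**Example 2.** Let $u$ and $v$ be adjacent to each other and to $w_1,\dots,w_n$, where $n\ge3$. We complete the graph in three ways. In each, the nodes are arranged on a path and $\widehat G=G$.

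| Graph | Nodes | Members of $L(u,v)$ | Length |
|---|---|---|---|
| All edges are lines; the $w_i$ are non-adjacent | $\{u,v,w_i\}$ | sets of at least two $w_i$ | $2^n-n-1$ |
| All edges are lines; $w_1-\cdots-w_n$ is a path | $\{u,v,w_i,w_{i+1}\}$ | intervals of at least three $w_i$ | $\binom{n-1}2$ |
| $u\to v$; each $w_i$ has parents $u,v$ and a new vertex $x_i$ | $\{u,v,w_i,x_i\}$ | none | $0$ |

In all three cases, the algorithm of Ma et al. makes at least $2^n-2n$ non-local tests on this pair. In the second case Algorithm 1 makes $O(n^2)$ non-local tests in total, and in the third it makes none. In the first case Theorem 7 shows that the exponential search is unavoidable.

The difficulty in the first case does not come merely from the yes-or-no form of the tests.

**Proposition 11.** *Suppose that the input is the exact rational covariance matrix of a regular Gaussian distribution faithful to some chain graph, together with a separation tree whose nodes have size three. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm decides whether two given vertices are adjacent.*

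## 5. Discussion

The local tests determine the hull up to equivalence, and the candidate lists give the exact remaining cost of deciding each edge.

Three limitations should be noted. We do not claim that the exhaustive first round is optimal. For the whole skeleton with unrestricted tests, Proposition 10 leaves a factor of at most $(m-1)p$, since one test can bear on several pairs. Finally, the results are at the population level, and we have not studied the finite-sample behavior of a test based on (1).

## Appendix A. Proofs of Theoretical Results

We begin with three general lemmas.

**Lemma 12.**

*(a) The tree $T$ is a separation tree for $G$ if and only if each $T_x$ is a nonempty subtree and each edge of $M_G(V)$ lies in a node. In that case every complete set of $M_G(V)$ lies in a node. Moreover, two vertices sharing no node are separated in $M_G(V)$, and hence c-separated, by a separator of $T$ that contains neither.*

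*(b) Let $u,v$ share a node of a separation tree $T$. If the interior of a $u$–$v$ path in $M_G(V)$ meets a node $C$, then it meets the node of $T_{uv}$ nearest to $C$. In particular, a nonempty interior meets $U_{uv}$.*

**Proof.** (a) The covering and disjointness conditions of Definition 1 say exactly that each $T_x$ is a nonempty subtree. The separation condition says that no edge of $M_G(V)$ joins $V_1\setminus Q$ to $V_2\setminus Q$. Two vertices in a common node are never split in this way. Two vertices $x,y$ with no common node are split by the first edge of the shortest path from $T_x$ to $T_y$. The claim on complete sets is the Helly property: pairwise intersecting subtrees of a tree have a common node.

(b) The union of $T_w$ over the interior vertices $w$ is a subtree. It meets $T_u$ and $T_v$, so it meets $T_{uv}$ by the Helly property. It also contains $C$, and therefore contains the shortest path from $C$ to $T_{uv}$. ∎

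**Lemma 13.** *Let $\tau$ be terminal in an ancestral set $A$. Every path of $M_G(A)$ between vertices of $G^\tau$ becomes a path of $G^\tau$ when the vertices outside $G^\tau$ are omitted. Consequently, separation in $G^\tau$ implies c-separation in $G$.*

**Proof.** All edges of $M_G(A)$ at vertices of $\tau$ belong to $G^\tau$. So each excursion outside $G^\tau$ begins and ends in the complete set $\mathrm{pa}(\tau)$. For the last claim, take $A=\mathrm{An}(\tau)$. ∎

**Lemma 14.** *Choose a c-separator $S_{xy}$ for each non-adjacent pair of a chain graph. Call a chordless path with non-adjacent ends $x,y$* clear *if its interior misses $S_{xy}$. The complexes are exactly the clear paths with no clear proper subpath. Hence two chain graphs are equivalent if they have the same skeleton and a common c-separator for each non-adjacent pair.*

**Proof.** A complex is clear, since by the route criterion $S_{xy}$ must miss its only head-to-head section. Conversely, no section of a clear path meets $S_{xy}$. The path must therefore have a head-to-head section, and so it contains a complex. No complex is a proper subpath of another. These three facts give the characterization, and Frydenberg's theorem gives the last claim. ∎

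### Proof of Theorem 4

*Part 1.* The new lines lie within components, and the new arrows go from $\mathrm{pa}(\tau)$ to $\tau$. So $\widehat G$ is a chain graph with the same components, parent sets and ancestral sets. The graph $M_{\widehat G}(A)$ arises from $M_G(A)$ by joining the pairs linked through components in $A$.

A linked pair shares a node. Otherwise, by Lemma 12(a), a subset of some node would meet the interior of every path between the two vertices. Hence $T$ is a separation tree for $\widehat G$.

Let $Z$ lie in a node $C$, and consider a path of $M_{\widehat G}(A)$ that avoids $Z$. Replace each new edge by a linking path whose interior misses $C$. The result is a walk of $M_G(A)$ with the same ends that avoids $Z$. Thus $G$ and $\widehat G$ agree on all local statements.

*Part 2.* Necessity follows from part 1. For sufficiency, let $u,v$ share a node and be non-adjacent in $\widehat G$. Put $A=\mathrm{An}(\{u,v\})$. After exchanging names if necessary, the component $\tau$ of $v$ is terminal in $A$.

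We claim that some node $C$ meets the interior of every $u$–$v$ path in $M_G(A)$. If $u\notin\tau\cup\mathrm{pa}(\tau)$, take a node containing $\mathrm{pa}(\tau)$. Otherwise, take a node witnessing that $u,v$ are not linked, and apply Lemma 13.

By Lemma 12(b) we may take $C\in T_{uv}$. Then $(C\cap A)\setminus\{u,v\}$ is a *c*-separator, and the corresponding statement is local.

*Part 3.* Let $H\in[G]$. By part 2, the two hulls have the same skeleton. Each non-adjacent pair has a common *c*-separator in them, which is either a local one or a separator of $T$. Lemma 14 gives equivalence. The converse follows from part 1. ∎

For the next three lemmas, fix an edge $uv$ of $\Lambda$ and keep the notation $K,F,F',R$ of Section 3.1. We write $F[B]$ for the subgraph induced on $B$. An edge of $F$ with an end in $K$ is an edge of the skeleton of $\Lambda$, and every edge of $\Lambda$ within $K$ is a line.

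**Lemma 15.** *Let $B$ be convex.*

*(a) For each connected component $D$ of $F-B$, the set $N(D)$ of its neighbors in $B$ is complete in $F$.*

*(b) The interior of a chordless $u$–$v$ path of $F'$ is either contained in $B$ or disjoint from $B$.*

*(c) Each $z\in R$ lies on a chordless $u$–$v$ path of $F'$.*

**Proof.** (a) A shortest path through $D$ between two non-adjacent neighbors would be chordless and would leave $B$.

(b) If an interior vertex $z$ lies in $B$, the subpaths from $u$ to $z$ and from $z$ to $v$ are chordless in $F$. Both therefore lie in $B$.

(c) By minimality of $R$, some $u$–$v$ path of $F'$ avoids $R\setminus\{z\}$. A shortest such path is chordless and contains $z$. ∎

**Lemma 16.** *Let $B$ be convex. Obtain $\Lambda_B$ from $\Lambda$ by directing every line between $K\cap B$ and $K\setminus B$ away from $B$. Then $\Lambda_B$ is a chain graph equivalent to $\Lambda$. The set $K\cap B$ is one of its components, with parent set $\mathrm{pa}(K)$ and closure graph $F[B]$.*

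**Proof.** A partially directed cycle of $\Lambda_B$ would consist of lines of $\Lambda$ and contain a new arrow. It would thus lie in $K$ and leave $B$, after which it could not return. So $\Lambda_B$ is a chain graph.

For $x\in B$, take a shortest path of $F$ from $x$ to $v$ whose other vertices lie in $K$. It is chordless, so it lies in $B$. Hence $K\cap B$ is connected, and every vertex of $\mathrm{pa}(K)$ has a child in it. This proves the last assertion.

A complex of $\Lambda$ can be altered only if its region lies in $K$. Suppose that such a region contains a vertex $z\in B$. The subpaths from $z$ to the two parents are chordless in $F$, so the whole region lies in $B$. The region is therefore inside $B$ or disjoint from $B$, and the complex survives.

A new complex would contain a new arrow $x\to w$ with $x\in K\cap B$. Its region would lie in a component $D$ of $F-B$, and its other parent $y$ would lie in $B$. By Lemma 15(a), $x$ and $y$ are adjacent in $F$. Since $x\in K$, they are adjacent in $\Lambda$, a contradiction. ∎

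**Lemma 17.** *Let $H$ be equivalent to $\Lambda$.*

*(a) The set $\mathrm{An}_H(\{u,v\})\cap V(F)$ is convex.*

*(b) If a component $\sigma$ of $H$ meets $K$, then $\sigma\subseteq K$ and $H^\sigma$ is a subgraph of $F$.*

**Proof.** (a) Put $A=\mathrm{An}_H(\{u,v\})$ and $B=(A\cap K)\cup\mathrm{pa}(K)$. If $B$ is not convex, some chordless path of $F$ has its ends in $B$ and a nonempty interior in $K\setminus A$. It is also a chordless path of the skeleton.

In $H$, both end edges point into the interior. At an end in $A$ this holds because $A$ is ancestral. At an end in $\mathrm{pa}(K)$ it holds because the arrows of $\Lambda$ occur in $H$. So the path contains a complex of $H$, and hence of $\Lambda$. But its ends are non-adjacent in $F$, so at most one lies in $\mathrm{pa}(K)$. The path then has at most one arrow in $\Lambda$, a contradiction.

Thus $B$ is convex. By Lemma 16, each vertex of $\mathrm{pa}(K)$ has an arrow of $\Lambda$ into $A\cap K$. So $\mathrm{pa}(K)\subseteq A$ and $B=A\cap V(F)$.

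(b) Lines of $H$ are lines of $\Lambda$, so $\sigma\subseteq K$. No arrow of $\Lambda$ is reversed in $H$, so $\mathrm{pa}_H(\sigma)\subseteq V(F)$. Two non-adjacent parents of $\sigma$ are the parents of a complex with region in $K$. They therefore lie in $\mathrm{pa}(K)$ and are adjacent in $F$. ∎

### Proof of Theorem 6

Condition 1 is sufficient by Lemma 12(a), and the other two are trivially sufficient.

Now let $u,v$ be non-adjacent in $G$, and suppose that conditions 1 and 2 fail. By Theorem 4 this means exactly that they are adjacent in $H=\widehat G$, and hence in $\Lambda$. They are therefore linked through a component $\tau$ of $G$.

The component $\tau$ meets $K$. Indeed, either $v\in\tau$, or else $u\in\tau$ and $v\to u$ in $H$, which forces $u-v$ in $\Lambda$. Put
$$A=\mathrm{An}_G(\{u,v\})=\mathrm{An}_G(\tau),\qquad B=A\cap V(F),\qquad S=B\cap R .$$
The graphs $G$ and $H$ have the same ancestral sets. By Lemma 17, $B$ is convex and $G^\tau$ is a subgraph of $F'[B]$.

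*Existence.* By Lemma 13, every $u$–$v$ path of $M_G(A)$ shortens to a path of $F'[B]$. That path meets $R\cap B=S$. Since $S\subseteq A$, the set $S$ is a *c*-separator.

Condition (L1) holds because $\mathrm{conv}(S)\subseteq B$. For (L2), fix a node $C$ and a $u$–$v$ path of $G^\tau$ whose interior misses $C$. Using only its vertices, shorten it to a chordless path of $F'$. The shortened path meets $S$, so it lies in $\mathrm{conv}(S)$ by Lemma 15(b). Hence $S\in L(u,v)$.

*Uniqueness.* Let $S'\in L(u,v)$ with $S'\neq S$. There are two cases.

**Case 1: some $z$ lies in $S'\setminus S$.** Then $z\notin B$. Take a chordless $u$–$v$ path $\pi$ of $F'$ through $z$. By Lemma 15(b), its interior lies in $K\setminus A$. In $H$ both end edges point into the interior, so $\pi$ has a head-to-head section.

Suppose that this section is not the whole interior. Together with its two arrows it then forms a proper subpath of $\pi$, which is chordless in $H$ and hence is a complex. One of its arrows joins two vertices of $K$. This is impossible, because the complex also occurs in $\Lambda$.

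So $u$ and $v$ are both parents of the component of $z$ in $H$. By Theorem 4, the same holds in $G$. They are thus adjacent in $M_G(\mathrm{An}(\{u,v\}\cup S'))$, and $S'$ is not a *c*-separator.

**Case 2: $S'\subsetneq S$.** Choose $z\in S\setminus S'$ and a chordless $u$–$v$ path $\pi$ of $F'$ through $z$. By (L1), $z\notin\mathrm{conv}(S')$. By Lemma 15(b), $\pi$ lies in $B$, and its interior lies in one component $D$ of $F-\mathrm{conv}(S')$. By Lemma 15(a), and Lemma 12(a) applied to $\Lambda$, some node $C$ contains $N(D)$.

Each edge of $\pi$ is an edge of $H$ with an end in $D$. Its ends are linked in $G$ through a component $\sigma\subseteq A$. This component meets $K$, because edges between $\mathrm{pa}(K)$ and $K$ point into $K$. So $G^\sigma\subseteq F$ by Lemma 17(b).

Replace the edge by a linking path in $G^\sigma$ whose interior misses $C$. This path has an end in $D$ and no interior vertex in $N(D)$, so its interior lies in $D$. After all replacements we have a $u$–$v$ walk of $M_G(A)$ with all vertices in $D\cup\{u,v\}$. It avoids $S'$, so $S'$ is not a *c*-separator. ∎

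### Proof of Theorem 7

All members of $[G]$ have the same $\Lambda$ and hence the same list. The upper bound therefore follows from Theorem 6.

For the lower bounds, let $S\in L(u,v)$ and $B=\mathrm{conv}(S)$. Let $G_S$ be $\Lambda_B$ with the edge $uv$ deleted.

Apply (L2) to a node containing $\mathrm{pa}(K)$. It gives a $u$–$v$ path of $F'$ with interior in $K\cap B$. So the deletion changes no component and no parent set. It changes only one closure graph, from $F[B]$ to $F'[B]$. By (L1) and Lemma 13, $S$ *c*-separates $u$ and $v$ in $G_S$. By (L2), no subset of a node does so.

Say that a statement *exposes* $S$ if its truth values in $G_S$ and $\Lambda$ differ.

**Claim.** If $\langle X,Y\mid Z\rangle$ exposes $S$, then $Z$ *c*-separates $u$ and $v$ in $G_S$.

To see this, let $A=\mathrm{An}(X\cup Y\cup Z)$, which is the same set in $G_S$ and $\Lambda_B$. The two moral graphs on $A$ differ at most in the edge $uv$. So $M_{\Lambda_B}(A)$ has a path from $X$ to $Y$ that avoids $Z$ and uses $uv$, while $M_{G_S}(A)$ has no path from $X$ to $Y$ that avoids $Z$. In particular, $u,v\in A\setminus Z$. A $u$–$v$ path of $M_{G_S}(A)$ avoiding $Z$ could replace the edge $uv$, so none exists. This proves the claim.

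By the claim, no local statement exposes $S$. Deleting an edge preserves *c*-separations, so $T$ is a separation tree for $G_S$. Thus $G_S\in[G]$.

Next, no statement exposes two different candidates $S,S'$. If one did, the claim would give a common *c*-separator of $u,v$ in $G_S$ and $G_{S'}$. These graphs have the same skeleton, and every other non-adjacent pair inherits a common *c*-separator from $\Lambda$. By Lemma 14 they would be equivalent. Then both $S$ and $S'$ would *c*-separate $u,v$ in $G_S$, contradicting the uniqueness in Theorem 6.

Now run a procedure with $\Lambda$ as the true graph. A correct deterministic procedure must expose every $S$, since otherwise it gives the same answer on $G_S$ as on $\Lambda$. It therefore makes at least $|L(u,v)|$ tests.

For a randomized procedure, use the same random bits on $\Lambda$ and $G_S$. The two runs agree until $S$ is exposed. Their probabilities of answering "adjacent" differ by at least $1-2\delta$. So the run on $\Lambda$ exposes $S$ with probability at least $1-2\delta$. Summing over $S$ proves part 2. ∎

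### Proof of Proposition 9

The distribution satisfies all *c*-separations of $\Lambda_B$. By Lemmas 13 and 16, its marginal on $B$ is globally Markov with respect to $F[B]$. Each edge of $F[B]$ lies in a node. Removing the leaves of $T$ one at a time therefore gives the usual factorization
$$f_B=\prod_C f_{B\cap C}\Big/\prod_{CC'}f_{B\cap C\cap C'}.$$
Factors that do not involve both $u$ and $v$ cancel in $\theta(B)$. So the left side of (1) is $\theta(B)$. It vanishes identically if and only if $u$ and $v$ are independent given $B\setminus\{u,v\}$.

If this independence holds, $f_B$ is pairwise Markov with respect to $F'[B]$. For positive densities, the pairwise Markov property implies the global one (Lauritzen, 1996). Hence $u$ and $v$ are independent given $S=B\cap R$, and faithfulness makes $S$ a *c*-separator.

Conversely, suppose that $S$ is a *c*-separator. By uniqueness, it is the set constructed in the proof of Theorem 6. So $B=\mathrm{conv}(S)\subseteq\mathrm{An}_G(\{u,v\})$. The superset $B\setminus\{u,v\}$ of $S$ then separates $u$ and $v$ in the same moral graph. ∎

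### Proof of Proposition 11

Consider SUBSET SUM with positive integers $a_1,\dots,a_n,t$, where $n\ge2$, under the promise that at most one subset sums to $t$. The standard reductions from SAT to SUBSET SUM can be taken to preserve the number of solutions. Valiant and Vazirani (1986) proved that a polynomial-time algorithm for SAT under the promise of at most one solution implies $\mathrm{NP}=\mathrm{RP}$. It therefore suffices to reduce from this promise problem.

Put $s=t+\sum_i a_i^2$. Define a symmetric matrix $\Omega$ on $u,v,w_1,\dots,w_n$ by
$$\Omega_{uu}=\Omega_{vv}=3s^2,\quad \Omega_{uv}=t,\quad \Omega_{uw_i}=a_i,\quad \Omega_{vw_i}=\Omega_{w_iw_i}=1,$$
with all other entries zero. Taking the Schur complement that eliminates the $w_j$ with $j\in J$ changes only the $\{u,v\}$ block. That block becomes
$$q_{uu}=3s^2-\sum_{j\in J}a_j^2,\qquad q_{vv}=3s^2-|J|,\qquad q_{uv}=t-\sum_{j\in J}a_j .$$
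We have $q_{uu},q_{vv}\ge2s^2$ and $|q_{uv}|\le s$. Taking $J=\{1,\dots,n\}$ shows that $\Omega$ is positive definite. The covariance $\Omega^{-1}$ is computable in polynomial time.

Two variables $x,y$ are independent given $Z$ exactly when the $xy$ entry vanishes after all variables outside $\{x,y\}\cup Z$ are eliminated. The possible entries are as follows.

- For $u,v$, the entry is $q_{uv}$.
- For $u,w_i$, it is $a_i$ or $a_i-q_{uv}/q_{vv}$. For $v,w_i$, it is $1$ or $1-a_iq_{uv}/q_{uu}$. None of these vanishes.
- For $w_i,w_j$, it is zero if $u,v\in Z$. Otherwise it is one of
$$-\frac1{q_{vv}},\qquad-\frac{a_ia_j}{q_{uu}},\qquad-\frac{a_ia_jq_{vv}+q_{uu}-(a_i+a_j)q_{uv}}{q_{uu}q_{vv}-q_{uv}^2}.$$
All three are negative, since $a_i+a_j\le s$.

If the instance has no solution, these independencies are exactly those of the first graph of Example 2, in which $u,v$ are adjacent. If it has the unique solution $J$, they are exactly those of the graph with $u\to w_j\leftarrow v$ for $j\in J$, with $u-w_i-v$ for $i\notin J$, and with no edge $uv$.

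Gaussian independence of two sets given $Z$ reduces to independence of their pairs given $Z$, just as *c*-separation does. So the distribution is faithful in both cases. In both cases, the path with nodes $\{u,v,w_i\}$ is a separation tree. Deciding the adjacency of $u$ and $v$ therefore decides the instance. ∎

## Appendix B. Proofs for Correctness of the Algorithm

### Proof of Proposition 8

Let $G$ be the unknown graph, and let $G_A$ be its subgraph induced on a set $A$. The complexes of $G_A$ are the complexes of $G$ inside $A$.

*Step 1: the complex arrows of $G_A$.* Fix non-adjacent $x,y\in A$ and a vertex $w\in A$ adjacent to $x$. We decide whether some complex of $G_A$ with parents $x,y$ starts with $x\to w$.

From the skeleton on $A$, delete $S_{xy}$ and all vertices adjacent to $x$ except $w$. Every complex of the required kind survives. If no $x$–$y$ path remains, answer no. Otherwise take a shortest one, $\pi$. It is chordless and clear, so it contains a complex. Lemma 14 identifies all complexes on it. If $\pi$ is itself a complex, answer yes.

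If it is not, let $a\to c-\cdots\leftarrow b$ be the first complex on $\pi$, counted from $x$. Delete $b$ if $a=x$, and delete $c$ otherwise. Then repeat with a new shortest path.

To justify the deletion, suppose that a required complex exists. Then $x\to w$, and the region of that complex lies in the component $\tau$ of $w$.

- If $a=x$, then $b\ne y$ and $b$ is a parent of $\tau$.
- If $a\ne x$, no arrow of $\pi$ before $a$ points back towards $x$, since that would give an earlier complex. So a partially directed path leads from $w$ to $c$.

In both cases the deleted vertex is an interior vertex of $\pi$ outside $\tau$, so the required complex survives. The loop ends within $p$ rounds.

*Step 2: a graph equivalent to $G_A$.* We use recursion on nonempty $A$. Let $P$ initially be the set of tails of complex arrows of $G_A$. Suppose that some chordless path $x,w,\dots,y$ in $A$ has its ends in $P$ and a nonempty interior outside $P$, and that $x\to w$ is not a complex arrow. Then add $w$ to $P$, and repeat as long as possible. For each $x,w,y$, such a path is found by a shortest path search.

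No vertex of a terminal component $\tau$ of $G_A$ ever enters $P$. It is not the tail of an arrow. Moreover, a chordless path that enters $\tau$ by $x\to w$ and later leaves it begins with a complex.

Hence finally $P\ne A$. Let $D$ be a connected component of the skeleton on $A\setminus P$. Construct recursively a graph equivalent to $G_{A\setminus D}$. Then add $D$, with lines inside it and arrows into it. The result is a chain graph with the skeleton of $G_A$.

Call a chordless path in $A$ a *crossing* if its ends lie outside $D$ and its interior is a nonempty subset of $D$. The complexes of the new graph that meet $D$ are exactly the crossings.

The same holds in $G_A$. The ends of a crossing lie in $P$, so by the stopping rule both end edges point inward. The crossing thus contains a complex. The parents of that complex lie in $P$, so it is the whole crossing. Conversely, a complex meeting $D$ has its parents in $P$, so it contains a crossing and therefore equals it.

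The complexes that avoid $D$ agree by recursion. The two graphs are therefore equivalent.

*Step 3: the largest graph.* Suppose that an arrow goes from a component $\sigma$ to a component $\tau$. Merging them means replacing all arrows between them by lines. The merging is *feasible* if $\mathrm{pa}(\tau)\cap\sigma$ is complete and each of its vertices has all of $\mathrm{pa}(\tau)\setminus\sigma$ as parents. A feasible merging gives an equivalent chain graph, and a chain graph with no feasible merging is the largest in its class (Studený et al., 2009). Starting from the output of Step 2 for $A=V$, at most $p-1$ mergings are needed. ∎

### Proof of Proposition 10

*Correctness.* By Theorem 4, steps 1 and 2 of the algorithm give the skeleton of $\widehat G$ and *c*-separators valid in $\widehat G$. So step 3 returns $\Lambda$. By Theorem 6, step 4 finds all remaining non-adjacent pairs of $G$, each with a *c*-separator. Proposition 8 gives the stated output. The test counts are immediate.

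*Running time.* The set $R$ is found by greedy deletion. To compute $\mathrm{conv}(S)$, start from $B=S\cup\mathrm{pa}(K)\cup\{u,v\}$. While a component of $F-B$ has two non-adjacent neighbors, add a shortest path between them through that component.

The sets satisfying (L1) can be listed by deciding the vertices of $R$ one at a time. A partial choice that includes $I$ and excludes $O$ can be completed if and only if $\mathrm{conv}(I)\cap O=\varnothing$. In that case $\mathrm{conv}(I)\cap R$ is a completion. So the listing takes polynomial time per set. Condition (L2) is checked by $h$ connectivity searches.

It remains to bound the number of sets that satisfy (L1) but fail (L2). Let $S$ be such a set, let $B=\mathrm{conv}(S)$, and let $C$ be a node at which (L2) fails. By Lemma 15, each $z\in S$ lies on a chordless $u$–$v$ path of $F'$ inside $B$. The interior of this path meets $C$, so the path lies in $\mathrm{conv}(B\cap C)$. Hence
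$$S\subseteq\mathrm{conv}(B\cap C)\cap R\subseteq B\cap R=S .$$
Thus $S$ is determined by a subset of a node, and there are at most $h2^m$ such sets for each edge. The time bound follows.

*Lower bounds.* Root $T$, and order the vertices by the depth of the highest node containing them. If two vertices share a node, the earlier one lies in the highest node of the later one. So $\Lambda$ has at most $(m-1)p$ edges. Applying Theorem 7 to the longest list gives the first bound.

For the second, let $x,y$ be adjacent in $\Lambda$. The statement $\langle x,y\mid Z\rangle$ can expose a member of $L(u,v)$ only if $\{x,y\}=\{u,v\}$, since otherwise $x,y$ are still adjacent in $G_S$. Each permitted test thus exposes at most one of the $N$ candidates. When the true graph is $\Lambda$, all of them must be exposed. ∎
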